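# Footprint Heterogeneity Separates Signal from Measurement Error in a Geospatial Functional Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Orbiting Carbon Observatory-2 (OCO-2) records spectra in eight footprints. In the geospatial functional model of Chang et al. (2021), measurement error is correlated across wavelengths. Its standard deviation depends on the footprint, but its correlation does not. The error is separated from the signal by spatial differencing, which is consistent only if the spacing between soundings tends to zero. We ask whether the differences among footprints can make the separation at a fixed spacing, and show that they can. Under an explicit rank condition that holds generically, three footprints identify the signal and error covariances, while two do not suffice. Neither covariance needs to be banded, analytic or of low rank. For five or more footprints and smooth standard deviations we determine the local exceptions completely: they are shifted Jacobi elliptic functions and their degenerate forms. We also construct an estimator whose uniform convergence rate has no differencing bias. For Gaussian scores it recovers the error covariances at the root-$N$ rate at any spacing. Without the rank condition, no estimator can remove this bias uniformly.

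*Keywords:* Elliptic Functions, Functional Nugget Effect, Functional Principal Component Analysis, Identifiability, Remote Sensing Data.

## 1 Introduction

Functional principal component analysis (FPCA) of noisy curves begins by splitting the observed covariance into a signal part and an error part. If the error is white, it affects only the diagonal and is easily removed. If the error is itself a continuous process, further information is needed. Chang et al. (2021) meet this problem in OCO-2 radiances and solve it by taking second differences along the satellite track. For a region of diameter $\lambda_n$ sampled at spacing $h_n$, their Theorem 5.2 gives the rates
$$O_p(h_n/\lambda_n+h_n^{\beta_1})\quad\text{and}\quad O_p(1/\lambda_n+h_n^{\beta_1})$$
for the error and signal covariances, where $\beta_1\le 1$ measures spatial smoothness. The spacing of a satellite's soundings is fixed, however, so more data do not reduce the term $h_n^{\beta_1}$.

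Other methods need other information. Zhang and Li (2022) estimate a functional nugget by extrapolating a smooth spatial covariance to lag zero, which requires arbitrarily close sites. Hu and Dette (2026) obtain uniform rates with and without infill, for errors that are independent across measurements. Descary and Panaretos (2019) separate an analytic signal covariance from a banded error covariance. Diks and Wouters (2023) allow general noise and assume autoregressive scores. Tang et al. (2021) treat the scalar nugget in the Matérn family. Collocation methods require several instruments to observe the same scene (Vogel and Ménard, 2023), which different footprints do not.

The model of Chang et al. (2021) contains information that their estimator does not use. The footprints share one signal covariance and one error correlation, yet their error standard deviations differ. We ask whether this alone determines the decomposition. The idea of identifying a model from changing variances is due to Sentana and Fiorentini (2001) and Rigobon (2003), and Stegeman and Lam (2016) study groups with different factor strengths and a common factor correlation. In those models a low-rank or diagonal structure ties the parameters together. Here both the signal covariance and the error correlation are arbitrary.

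We give three results. Theorem 5.1 identifies the model from three footprints. Theorem 5.2 classifies the exceptions for five or more footprints. Theorem 5.3 removes the term $h_n^{\beta_1}$ from the rates above. To our knowledge these identification results are new. Elliptic functions enter through Euler's addition theorem, as they do in the related biquadratic equations for flexible polyhedra (Gaifullin, 2014), although we use no result from that theory.

Section 2 recalls the relevant features of the data, and Section 3 sets out the model. The estimator is defined in Section 4 and the theorems are stated in Section 5. Sections 6 and 7 give examples and limitations. All proofs are in the Supplementary Material.

## 2 Footprints in OCO-2 Data

The eight footprints trace parallel lines along an orbit and act as eight separate instruments. Chang et al. (2021) report that the error standard deviation varies with both wavelength and footprint. They also report that footprint-specific spatial covariances for the signal did not improve prediction. These findings motivate the model below, which we take as given. We do not reanalyze the data.

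## 3 Geospatial Functional Model

### 3.1 Functional Data

Let the wavelength domain $\mathcal W$ be a compact interval or a finite set. A sounding at $\mathbf s_i$ belongs to a footprint $p_i\in\{1,\dots,P\}$, and we observe
$$r(w;\mathbf s_i)=f(w;\mathbf s_i)+\sigma_{p_i}(w)e_i(w),\qquad w\in\mathcal W,\quad i=1,\dots,N .$$
The signal $f$ has covariance $R_f(w,w')$ at every site. The $e_i$ are i.i.d., independent of $f$, and have mean zero, variance one and correlation $R_e$. The covariance of a spectrum in footprint $p$ is therefore
$$C_p=R_f+R_{\epsilon,p},\qquad R_{\epsilon,p}(w,w')=\sigma_p(w)\sigma_p(w')R_e(w,w'). \tag{1}$$

We call $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_P)^{\rm T}$ the *profile*. A *specification* is a triple $(R_f,R_e,\boldsymbol\sigma)$ of a continuous covariance function, a continuous correlation function and a continuous positive profile. Two specifications are *equivalent* if they give the same $C_1,\dots,C_P$. A specification is *identified* if it is equivalent to no other.

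This is the relevant notion at a fixed spacing. Take a Gaussian signal whose covariance is $R_f$ times an isotropic correlation with range below the spacing, and take Gaussian errors. The soundings are then independent, and equivalent specifications give the same law for the entire data set.

### 3.2 Separating Sets and Elliptic Profiles

We write $\circ$ for the entrywise product, and functions of vectors act entrywise. A vector is *flat* if it is a multiple of $\mathbf 1=(1,\dots,1)^{\rm T}$.

Choose three footprints and label them $1,2,3$. Put $\mathbf x=(\sigma_1,\sigma_2,\sigma_3)^{\rm T}$ and $\ell_{pq}=\log(\sigma_p/\sigma_q)$. A set $J\subset\mathcal W$ is *separating* if $R_e$ has no zero on $J\times J$ and the following hold.

- **(S1)** $\sinh\ell_{12},\ \sinh\ell_{23},\ \sinh\ell_{31}$ are linearly independent on $J$.
- **(S2)** $1,\ \cosh\ell_{12},\ \cosh\ell_{23},\ \cosh\ell_{31}$ are linearly independent on $J$.

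A profile is *elliptic* on an interval if, on that interval, either
$$\sigma_p(w)=g(w)\cosh\Theta_p\{s(w)\}\ \text{ for all }p,\qquad\text{or}\qquad \sigma_p(w)=g(w)\sinh\Theta_p\{s(w)\}\ \text{ for all }p .$$
Here $g>0$ and $s$ are continuous, and the $\Theta_p$ are positive solutions of
$$\Theta''=c_1\sinh2\Theta,\qquad (\Theta')^2=c_0+c_1\cosh2\Theta, \tag{2}$$
with the same constants $c_0,c_1$ for all $p$.

If $z=\cosh\Theta$ or $z=\sinh\Theta$, then $(z')^2$ is an even polynomial in $z$ of degree at most four. Thus $z$ is a Jacobi elliptic function up to scaling and translation, or a degenerate one. The case $c_0=c_1=0$ gives the *proportional* profiles, for which all ratios $\sigma_p/\sigma_q$ are constant.

## 4 Estimation

### 4.1 Differencing

Let $\Delta$ denote the second difference along the track. Let $\widetilde N_p$ count the sites of footprint $p$ where it is defined. The estimator of Chang et al. (2021) is
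$$\widehat R_{\epsilon,p}(w,w')=\frac1{6\widetilde N_p}\sum_{i:\,p_i=p}\Delta r(w;\mathbf s_i)\,\Delta r(w';\mathbf s_i).$$
Suppose the mean is linear in location and the centered signal is stationary. Then
$$\mathrm E\,\widehat R_{\epsilon,p}=R_{\epsilon,p}+B_n,\qquad B_n(w,w')=\tfrac16\mathrm{Cov}\{\Delta f(w;\mathbf s),\Delta f(w';\mathbf s)\}. \tag{3}$$
The bias $B_n$ is the same in every footprint, so it cancels in contrasts between footprints. We rebuild $R_{\epsilon,p}$ from these contrasts.

### 4.2 Bias Removal

Fix a finite set $\mathcal A\subset\mathcal W$ of anchor wavelengths, and let $\widehat{\mathbf c}=(\widehat R_{\epsilon,1},\widehat R_{\epsilon,2},\widehat R_{\epsilon,3})^{\rm T}$. All regressions below are least squares fits across footprints, with an intercept.

1. For $\boldsymbol\tau=(\tau_a)_{a\in\mathcal A}$ and $p\le3$, put $y_p(a)=\{\tau_a+\widehat c_p(a,a)-\min_{q\le3}\widehat c_q(a,a)\}^{1/2}$. Minimize
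$$\sum_{a,a'\in\mathcal A}\det\big[\mathbf 1,\ \widehat{\mathbf c}(a,a'),\ \mathbf y(a)\circ\mathbf y(a')\big]^2$$
subject to $0\le\tau_a\le 2\max_{a'}\widehat c_1(a',a')$. Write $\widehat{\mathbf y}(a)$ for the result.

2. For each $w$, form the matrix with rows $\widehat{\mathbf y}(a)\circ\{\mathbf 1\times\widehat{\mathbf c}(w,a)\}$, $a\in\mathcal A$, where $\times$ is the cross product. Let $\widehat{\mathbf n}(w)$ be a unit right singular vector for its smallest singular value. Let $\widehat m(w)$ be the slope of $\widehat{\mathbf c}(w,w)$ on $\widehat{\mathbf n}(w)^2$. For $p=1,\dots,P$ set
$$\widetilde\sigma_p(w)=\big\{\widehat m(w)\widehat n_1(w)^2+\widehat R_{\epsilon,p}(w,w)-\widehat R_{\epsilon,1}(w,w)\big\}_+^{1/2}.$$

3. Let $\widetilde R_e(w,w')$ be the slope of $\widehat R_{\epsilon,p}(w,w')$ on $\widetilde\sigma_p(w)\widetilde\sigma_p(w')$ over all $P$ footprints. Set $\widetilde R_{\epsilon,p}(w,w')=\widetilde\sigma_p(w)\widetilde\sigma_p(w')\widetilde R_e(w,w')$.

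4. Let $\widehat Y_i$ be the residuals from the footprint-specific linear fits of the mean, and let $N_p$ be the number of sites in footprint $p$. Set
$$\widetilde R_f(w,w')=\frac1N\sum_i\widehat Y_i(w)\widehat Y_i(w')-\sum_p\frac{N_p}N\widetilde R_{\epsilon,p}(w,w').$$

Only Step 1 needs a numerical search, and its dimension does not grow with $N$.

## 5 Theoretical Results

### 5.1 Identification from Three Footprints

We use two conditions.

- **(A.1)** For all $w,w'\in\mathcal W$, neither $\mathbf x(w)$ nor $\boldsymbol\sigma(w)\circ\boldsymbol\sigma(w')$ is flat.
- **(A.2)** There is a finite set $\mathcal A$ with the following property. For every $w\in\mathcal W$, some separating set $J\subset\mathcal A$ has $R_e(w,a)\ne0$ for all $a\in J$.

**Theorem 5.1.** *If $P\ge3$ and (A.1)–(A.2) hold, the specification is identified.*

*Remark:* The seven functions $1$ and $x_p/x_q$, $p\ne q$, are linearly independent on $(0,\infty)^3$. Hence on a finite grid of at least four wavelengths, both conditions hold for almost every $(R_e,\boldsymbol\sigma)$. On an interval, (A.1) holds if one of the three footprints is everywhere noisier than another. If (S1)–(S2) hold on every subinterval, then (A.2) holds for every continuous $R_e$, because $R_e>0$ near the diagonal.

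The next result shows that three footprints are needed, and that with three footprints (S1) is needed.

**Proposition 5.1.** *Let $\mathcal W$ be finite, let $R_f$ and $R_e$ be positive definite, and let $\boldsymbol\sigma(w)\circ\boldsymbol\sigma(w')$ never be flat. Suppose that $P=2$, or that $P=3$ and (S1) fails on $\mathcal W$. Then other equivalent specifications exist arbitrarily close to the given one.*

### 5.2 Exceptional Profiles

With more footprints, the rank conditions can be replaced by an exact criterion.

**Theorem 5.2.** *Let $\mathcal W$ be an interval and $P\ge5$. Let $\boldsymbol\sigma$ be three times continuously differentiable, with pairwise distinct entries on a dense subset of $\mathcal W$.*

*(a) If $\boldsymbol\sigma$ is elliptic on no subinterval, every specification with profile $\boldsymbol\sigma$ is identified.*

*(b) If $\boldsymbol\sigma$ is elliptic on some subinterval, then on a smaller subinterval there is a specification with profile $\boldsymbol\sigma$ that is not identified.*

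*Remark:* Thus a profile guarantees identification on every spectral window, whatever $R_f$ and $R_e$ may be, if and only if it is nowhere elliptic. A general profile consists of $P$ free functions. An elliptic one has only the two free functions $g$ and $s$, together with finitely many constants. Part (b) holds for every $P$, so no number of footprints removes the exceptions.

### 5.3 Convergence Rates

Let $d=1$ for sampling along tracks and $d=2$ for the lattice framework of Chang et al. (2021). When $d=1$, we identify $\mathbb R^d$ with the along-track axis. Let $\|\cdot\|_\infty$ be the supremum norm.

- **(B.1)** The sites of each footprint lie in a translate of $h_n\mathbb Z^d$, where $h_n\le1$ need not tend to zero. Also $\widetilde N_p\asymp N_p\asymp N\to\infty$.
- **(B.2)** We have $f(w;\mathbf s)=\mu(w;\mathbf s)+\sum_{k=1}^K\xi_k(\mathbf s)\phi_k(w)$. The mean $\mu$ is affine in $\mathbf s$ within each footprint, the $\phi_k$ are continuous, and $\boldsymbol\xi=(\xi_1,\dots,\xi_K)$ is centered and strictly stationary. The paths of $e_i$ are Lipschitz, and their supremum and Lipschitz constant have finite fourth moments.

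The scores satisfy one of two conditions.

- **(B.3)** The field $\boldsymbol\xi$ is bounded. Its strong mixing coefficient between two sets of at most three sites, at distance at least $t$, is at most $\alpha_1(t)$. Here $\alpha_1$ is non-increasing and $\int_0^\infty t^{d-1}\alpha_1(t)\,dt<\infty$.
- **(B.4)** The field $\boldsymbol\xi$ is Gaussian. On $\mathbb R^d$, each $\xi_k$ has a spectral density $\psi_k(\omega)\le M(1+\|\omega\|)^{-d-2\nu}$ for some $\nu>0$.

Condition (B.4) covers the exponential model and all other Matérn models. Put $V_n=Nh_n^d$, which measures the size of the sampled region.

**Theorem 5.3.** *Assume (A.1)–(A.2), with $\mathcal A$ as the anchor set, and (B.1)–(B.2).*

*(a) If $V_n\to\infty$ and either (B.3) or (B.4) holds, then*
$$\|\widetilde R_f-R_f\|_\infty+\max_p\|\widetilde R_{\epsilon,p}-R_{\epsilon,p}\|_\infty=O_p(V_n^{-1/2}).$$

*(b) If (B.4) holds, then, whether or not $V_n\to\infty$,*
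$$\max_p\|\widetilde R_{\epsilon,p}-R_{\epsilon,p}\|_\infty=O_p(N^{-1/2}).$$

*Remark:* In the framework of Chang et al. (2021), $V_n^{-1/2}\asymp1/\lambda_n$ and $N^{-1/2}\asymp h_n/\lambda_n$. These are their rates with $h_n^{\beta_1}$ deleted. The rate in (b) is the one that would be obtained by observing the errors directly. At a fixed spacing our estimator is consistent, whereas the differencing estimator retains the bias (3).

The gain depends on (A.2). The following is a quantitative form of the familiar confounding of measurement error with microscale variation (Cressie, 1993).

**Proposition 5.2.** *Suppose that distinct sites are at least $h_n$ apart, and fix $M$ and $\nu$. There are $c>0$ and, for each $n$, two models satisfying (A.1), (B.2) and (B.4) whose data have the same law, although their $R_f$, and each of their $R_{\epsilon,p}$, differ by $c\,h_n^{2\nu}$ in supremum norm.*

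## 6 Examples

### 6.1 Gain and Spectral Tilt

Let $\sigma_p(w)=g(w)\exp(a_p+b_pw)$, with $g$ positive and continuous, and suppose that $\sigma_1>\sigma_2$ everywhere. Suppose also that $b_1,b_2,b_3$ are distinct and that none is the average of the other two. Then $1$ and the six functions $e^{\pm\ell_{pq}}$ are exponentials with distinct exponents. Hence (S1)–(S2) hold on every subinterval, and the specification is identified for every $R_f$ and $R_e$.

### 6.2 An Elliptic Pair

Take Jacobi functions with modulus in $(0,1)$, and write $\mathrm{nc}=1/\mathrm{cn}$ and $\mathrm{sc}=\mathrm{sn}/\mathrm{cn}$. The addition formulas (Whittaker and Watson, 1927, Chapter 22) give
$$\mathrm{cn}(u-v)\,\mathrm{nc}\,u\,\mathrm{nc}\,v=1+\mathrm{dn}(u-v)\,\mathrm{sc}\,u\,\mathrm{sc}\,v .$$
Both $\mathrm{cn}$ and $\mathrm{dn}$ have nonnegative Fourier cosine coefficients, so both are correlation functions. Choose any shifts $t_p$ for which $t_p+w$ stays strictly between zero and the quarter period. For any continuous covariance $R_0$, the specifications
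$$\big(R_0,\ \mathrm{cn}(w-w'),\ \mathrm{nc}(t_p+w)\big)\qquad\text{and}\qquad\big(R_0+1,\ \mathrm{dn}(w-w'),\ \mathrm{sc}(t_p+w)\big)$$
are equivalent. The second adds a rank-one component to the signal, and no comparison of footprint covariances can detect it.

## 7 Discussion

In the model of Chang et al. (2021), variation among footprints can replace infill sampling. Outside an explicit exceptional family, it determines how the covariance divides into signal and error, and it allows the differencing bias to be removed.

The method rests on a common error correlation that is nonzero off the diagonal. Its constants deteriorate as the profile approaches a proportional one. This may matter for OCO-2, since Chang et al. (2021) find the error standard deviation to be roughly proportional to the mean radiance. Whether the remaining heterogeneity is large enough is an empirical question that we have not examined. We have also not classified the exceptions for three or four footprints. Finally, the rates are proved under (A.1)–(A.2), and not for every profile covered by Theorem 5.2(a).

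---

# Supplementary Material

## S.1 Technical Proofs

### S.1.1 Identification from three footprints

For a function $\mathbf y$ with values in $\mathbb R^3$, define
$$D_{\mathbf y}(w,w')=\det\big[\mathbf 1,\ \mathbf x(w)\circ\mathbf x(w'),\ \mathbf y(w)\circ\mathbf y(w')\big].$$
Expanding the determinant gives
$$D_{\mathbf y}(w,w')=\mathbf u(w)^{\rm T}\mathbf u(w')-\mathbf v(w)^{\rm T}\mathbf v(w'), \tag{S.1}$$
where $\mathbf u=(x_1y_2,\,x_2y_3,\,x_3y_1)^{\rm T}$ and $\mathbf v=(x_2y_1,\,x_3y_2,\,x_1y_3)^{\rm T}$.

Let $Q$ be an orthogonal $3\times3$ matrix with columns $\mathbf q_j$ and determinant $\varepsilon$, and let $\mathbf i_j$ be the standard basis vectors. Then $\mathbf v-Q\mathbf u=M_Q\mathbf y$, where
$$M_Q=\big[\,x_2\mathbf i_1-x_3\mathbf q_3,\ \ x_3\mathbf i_2-x_1\mathbf q_1,\ \ x_1\mathbf i_3-x_2\mathbf q_2\,\big].$$
Expand $\det M_Q$ by multilinearity, using $\mathbf q_1\times\mathbf q_2=\varepsilon\mathbf q_3$ and its cyclic versions. This gives
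$$\frac{\det M_Q}{x_1x_2x_3}=1-\varepsilon+Q_{13}\Big(\varepsilon\frac{x_2}{x_3}-\frac{x_3}{x_2}\Big)+Q_{21}\Big(\varepsilon\frac{x_3}{x_1}-\frac{x_1}{x_3}\Big)+Q_{32}\Big(\varepsilon\frac{x_1}{x_2}-\frac{x_2}{x_1}\Big). \tag{S.2}$$

**Lemma S.1.** *Suppose that (S1)–(S2) hold on $J$ and that $\mathbf x$ is nowhere flat on $J$.*

*(i) The vectors $\mathbf x(w)^{-1}$, $w\in J$, span $\mathbb R^3$.*

*(ii) Suppose that $\mathbf y\ge0$, that $\mathbf x^2-\mathbf y^2$ is flat at each point of $J$, and that $D_{\mathbf y}=0$ on $J\times J$. Then $\mathbf y=\mathbf x$ on $J$.*

*(iii) Suppose that the derivative of $D_{\mathbf y}$ at $\mathbf y=\mathbf x$, in the direction $\mathbf x\circ\boldsymbol\zeta$, vanishes on $J\times J$. Then $\boldsymbol\zeta$ is flat at each point of $J$.*

*Proof.* (i) Suppose $\sum_pc_p/x_p=0$ on $J$. Multiplying by $\sum_pc_px_p$ gives $\sum_pc_p^2+2\sum_{p<q}c_pc_q\cosh\ell_{pq}=0$. By (S2), all $c_p$ vanish.

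(ii) By (S.1), the families $\mathbf u(w)$ and $\mathbf v(w)$ have the same Gram matrix. Hence $\mathbf v=Q\mathbf u$ on $J$ for a single orthogonal matrix $Q$. Since $\mathbf x$ is not flat, neither is $\mathbf y$, and in particular $\mathbf y\ne0$. So (S.2) vanishes on $J$.

If $\varepsilon=-1$, this contradicts (S2). Therefore $\varepsilon=1$, and (S1) gives $Q_{13}=Q_{21}=Q_{32}=0$. Orthogonality of the rows now reads
$$Q_{12}Q_{22}=Q_{23}Q_{33}=Q_{31}Q_{11}=0.$$
If one of $Q_{12},Q_{23},Q_{31}$ is nonzero, these equations and the unit length of the rows force all three to be nonzero and the diagonal to vanish. Otherwise $Q$ is diagonal.

Since $\mathbf u,\mathbf v\ge0$, it follows that $\mathbf v=(u_2,u_3,u_1)^{\rm T}$ or $\mathbf v=\mathbf u$. The first case makes $\mathbf y$ flat, which is impossible. The second gives $\mathbf y(w)=c(w)\mathbf x(w)$. Then $(1-c^2)\mathbf x^2$ is flat, so $c=1$.

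(iii) At $\mathbf y=\mathbf x$, both $\mathbf u$ and $\mathbf v$ equal $\bar{\mathbf u}=(x_1x_2,x_2x_3,x_3x_1)^{\rm T}$. By (i), these vectors span $\mathbb R^3$. The derivative of $\mathbf u-\mathbf v$ is
$$\boldsymbol\delta=\bar{\mathbf u}\circ(\zeta_2-\zeta_1,\ \zeta_3-\zeta_2,\ \zeta_1-\zeta_3)^{\rm T}.$$
The hypothesis says that $\boldsymbol\delta(w)^{\rm T}\bar{\mathbf u}(w')+\bar{\mathbf u}(w)^{\rm T}\boldsymbol\delta(w')=0$.

Define a matrix $S$ by $S\bar{\mathbf u}=\boldsymbol\delta$ at three wavelengths where the $\bar{\mathbf u}$ form a basis. The last identity shows that $S$ is skew-symmetric, and then that $S\bar{\mathbf u}=\boldsymbol\delta$ on all of $J$. Hence
$$0=\sum_k\frac{\delta_k}{\bar u_k}=\sum_{k<l}S_{kl}\Big(\frac{\bar u_l}{\bar u_k}-\frac{\bar u_k}{\bar u_l}\Big).$$
Up to sign, the three brackets are the functions $2\sinh\ell_{pq}$. By (S1), $S=0$, and so $\boldsymbol\delta=0$. ∎

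**Proof of Theorem 5.1.** Let $(R_f^*,R_e^*,\boldsymbol\sigma^*)$ be an equivalent specification. By (1),
$$R_e(w,w')\,\boldsymbol\sigma(w)\circ\boldsymbol\sigma(w')-R_e^*(w,w')\,\boldsymbol\sigma^*(w)\circ\boldsymbol\sigma^*(w')=(R_f^*-R_f)(w,w')\,\mathbf 1. \tag{S.3}$$
Put $\mathbf y=(\sigma_1^*,\sigma_2^*,\sigma_3^*)^{\rm T}$. Then $\mathbf x^2-\mathbf y^2$ is flat, and $D_{\mathbf y}=0$ wherever $R_e\ne0$.

For any $w$, the set $J\cup\{w\}$ from (A.2) is separating, so Lemma S.1(ii) gives $\mathbf y(w)=\mathbf x(w)$. By (S.3) on the diagonal, $R_f^*(w,w)=R_f(w,w)$ and $\boldsymbol\sigma^*=\boldsymbol\sigma$. Now $(R_e-R_e^*)\,\boldsymbol\sigma(w)\circ\boldsymbol\sigma(w')$ is flat. By (A.1), $R_e^*=R_e$, and hence $R_f^*=R_f$. ∎

**Proof of Proposition 5.1.** It suffices to find functions $\mathbf y_t\to\boldsymbol\sigma$ as $t\to0$ such that $\mathbf y_t(w)$ is not a multiple of $\boldsymbol\sigma(w)$ for some $w$, and
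$$\boldsymbol\sigma(w)\circ\boldsymbol\sigma(w')=\gamma(w,w')\mathbf 1+\kappa(w,w')\,\mathbf y_t(w)\circ\mathbf y_t(w') \tag{S.4}$$
for some $\gamma$ and $\kappa$. Indeed, the left side is never flat, so $\gamma$ and $\kappa$ are unique and symmetric, with $\gamma\to0$ and $\kappa\to1$. For small $t$ a different, equivalent specification is then
$$R_f^*=R_f+\gamma R_e,\qquad R_e^*=\frac{\kappa R_e}{\{\kappa(w,w)\kappa(w',w')\}^{1/2}},\qquad \boldsymbol\sigma^*=\kappa(w,w)^{1/2}\mathbf y_t .$$

If $P=2$, or if the profile is proportional, take $\mathbf y_t=(\boldsymbol\sigma^2-t\sigma_1^2\mathbf 1)^{1/2}$.

In the remaining case $P=3$, and $k_1\sinh\ell_{23}+k_2\sinh\ell_{31}+k_3\sinh\ell_{12}=0$ for some $\mathbf k\ne0$. The entries $(Q_{13},Q_{21},Q_{32})$ are local coordinates on the rotation group at $I$. Let $Q_t$ have coordinates $t\mathbf k$. By (S.2), $M_{Q_t}$ is singular at every $w$. Since $M_I$ has rank two and kernel spanned by $\mathbf x$, there are kernel vectors $\mathbf y_t\to\mathbf x$. By (S.1), $D_{\mathbf y_t}=0$, which gives (S.4) for small $t$.

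If $\mathbf y_t$ were everywhere a multiple of $\mathbf x$, then $Q_t$ would fix every $\bar{\mathbf u}(w)$. These vectors span at least a plane, because the profile is not proportional. This would force $Q_t=I$, which is false for $t\ne0$. ∎

### S.1.2 Classification of exceptional profiles

**Proof of Theorem 5.2(a).** Take an equivalent specification and put $b(w)=R_f^*(w,w)-R_f(w,w)$. Then $b=\sigma_p^2-\sigma_p^{*2}$ for every $p$.

Suppose first that $b\equiv0$. If $\boldsymbol\sigma(w)\circ\boldsymbol\sigma(w')$ were flat on an open rectangle, the profile would be proportional, and hence elliptic, on an interval. So this vector is not flat on a dense set of pairs. By (S.3) and continuity, the two specifications coincide.

Now suppose that $b\not\equiv0$. We show that $\boldsymbol\sigma$ is elliptic on a subinterval. Choose an open interval $J$ on which $b\ne0$ and the $\sigma_p$ are strictly ordered, with $R_e,R_e^*>0$ on $J\times J$. We shrink $J$ whenever convenient.

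*Step 1: $b$ is smooth.* Fix $w'\in J$, let $\mathbf y$ consist of the first three entries of $\boldsymbol\sigma^*$, and put
$$\Psi(w,z)=\det\big[\mathbf 1,\ \mathbf x(w)\circ\mathbf x(w'),\ \{\mathbf x(w)^2-z\mathbf 1\}^{1/2}\circ\mathbf y(w')\big]=\sum_{p\le3}k_p(w)\{x_p(w)^2-z\}^{1/2}.$$
The $k_p$ are $C^3$ and do not all vanish at any $w$. By (S.3), $\Psi\{w,b(w)\}=0$.

The $x_p(w)$ are distinct. A Vandermonde determinant therefore shows that $\Psi$, $\partial_z\Psi$ and $\partial_z^2\Psi$ have no common zero. If $\partial_z\Psi\ne0$ somewhere on the graph of $b$, apply the implicit function theorem to $\Psi$. Otherwise apply it to $\partial_z\Psi$. In either case, after shrinking $J$, the continuous function $b$ is $C^3$.

*Step 2: a functional equation.* Put $g=|b|^{1/2}$. Since $|\sigma_p^2-\sigma_p^{*2}|=g^2$, one of the profiles equals $g\cosh\boldsymbol\theta$ and the other equals $g\sinh\boldsymbol\theta$. The entries $\theta_p$ are positive, distinct and $C^3$.

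Let $\rho_1$ and $\rho_2$ be the corresponding error correlations. By (S.3), the vector
$$(\rho_1+\rho_2)\cosh\{\boldsymbol\theta(w)-\boldsymbol\theta(w')\}+(\rho_1-\rho_2)\cosh\{\boldsymbol\theta(w)+\boldsymbol\theta(w')\}$$
is flat. Since $\rho_1+\rho_2>0$, we obtain
$$\sinh^2\frac{\boldsymbol\theta(w)-\boldsymbol\theta(w')}2\ \in\ \mathrm{span}\big[\mathbf 1,\ \cosh\{\boldsymbol\theta(w)+\boldsymbol\theta(w')\}\big],\qquad w,w'\in J. \tag{S.5}$$

*Step 3: expansion at the diagonal.* Put $\mathbf U=\cosh2\boldsymbol\theta$ and $\mathbf S=\sinh2\boldsymbol\theta$, and let dots denote derivatives. In this step, products of vectors are entrywise. At the pair $(w+t,w-t)$, the left side of (S.5) is $t^2\mathbf L(t)$ and the second spanning vector is $\mathbf K(t)$, where
$$\mathbf L(t)=\dot{\boldsymbol\theta}^2+\tfrac{t^2}3\big(\dot{\boldsymbol\theta}\,\boldsymbol\theta^{(3)}+\dot{\boldsymbol\theta}^4\big)+o(t^2),\qquad \mathbf K(t)=\mathbf U+t^2\,\ddot{\boldsymbol\theta}\,\mathbf S+o(t^2).$$
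Write $\mathbf L(t)=\alpha_t\mathbf 1+\beta_t\mathbf K(t)$. The vectors $\mathbf 1$ and $\mathbf U$ are linearly independent, so $\alpha_t$ and $\beta_t$ converge to limits $\alpha(w)$ and $\beta(w)$, and
$$\dot\theta_p^2=\alpha+\beta U_p=:q_p\qquad\text{for all }p. \tag{S.6}$$
Solving two of these equations shows that $\alpha$ and $\beta$ are $C^2$.

Next, the vector $t^{-2}[\mathbf L(t)-\dot{\boldsymbol\theta}^2-\beta_t\{\mathbf K(t)-\mathbf U\}]$ lies in $\mathrm{span}(\mathbf 1,\mathbf U)$. Letting $t\to0$ shows that, at each $w$,
$$T_p:=\dot\theta_p\theta_p^{(3)}+\dot\theta_p^4-3\beta\,\ddot\theta_pS_p\quad\text{is an affine function of }U_p, \tag{S.7}$$
with coefficients that do not depend on $p$.

Suppose that $\beta\equiv0$. After shrinking $J$, either $\alpha\equiv0$ or $\alpha>0$. In both cases $\theta_p=t_p\pm s$ with $s=\int\alpha^{1/2}dw$. The profile is then elliptic with $c_0=1$ and $c_1=0$.

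Otherwise, shrink $J$ so that $\beta\ne0$ and use $s=\int|\beta|^{1/2}dw$ as the variable. This change of variable is $C^3$ and preserves (S.5). Thus (S.6)–(S.7) hold in the new variable, with $\beta$ a nonzero constant.

*Step 4: $\alpha$ is constant.* Shrink $J$ so that each $\dot\theta_p$ vanishes either everywhere or nowhere. By (S.6), at most one of them vanishes. For the others, differentiating (S.6) gives
$$\ddot\theta_p=\beta S_p+\frac{\dot\alpha}{2\dot\theta_p},\qquad \dot\theta_p\theta_p^{(3)}=2\beta U_pq_p+\frac{\ddot\alpha}2-\frac{\beta\dot\alpha S_p}{2\dot\theta_p}-\frac{\dot\alpha^2}{4q_p}. \tag{S.8}$$
Using $S_p^2=U_p^2-1$, we find
$$T_p=\alpha^2+3\beta^2+\frac{\ddot\alpha}2+4\alpha\beta U_p-\frac{2\beta\dot\alpha S_p}{\dot\theta_p}-\frac{\dot\alpha^2}{4q_p}. \tag{S.9}$$

Suppose that some $\dot\theta_j$ vanishes identically. Then $\alpha=-\beta U_j$ is constant. By (S.9) for the other footprints, the affine function in (S.7) is $U\mapsto\alpha^2+3\beta^2+4\alpha\beta U$. At $p=j$ this gives $0=T_j=3\beta^2(1-U_j^2)$, which contradicts $U_j>1$.

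Hence (S.9) holds for all $p$. By (S.7), at each point there is an affine function $\Lambda$ with
$$8\beta\dot\alpha S_p\dot\theta_p=q_p\Lambda(U_p)-\dot\alpha^2\qquad\text{for all }p.$$
Squaring shows that every $U_p$ solves
$$64\beta^2\dot\alpha^2(U^2-1)(\alpha+\beta U)=\{(\alpha+\beta U)\Lambda(U)-\dot\alpha^2\}^2 .$$
Both sides are polynomials in $U$ of degree at most four, and they agree at $P\ge5$ distinct points. So they agree identically. Setting $U=-\alpha/\beta$ gives $\dot\alpha=0$.

Therefore $\alpha$ is constant, and (S.6) and (S.8) become (2) with $c_0=\alpha$ and $c_1=\beta$. The profile is elliptic on $J$, contrary to the hypothesis. ∎

**Proof of Theorem 5.2(b).** We first find smooth even functions $\kappa$ and $\gamma$, defined near zero with $\kappa(0)=\gamma(0)=1$, such that for all $p$ and all nearby $s,s'$,
$$\cosh\Theta_p(s)\cosh\Theta_p(s')=\gamma(s-s')+\kappa(s-s')\sinh\Theta_p(s)\sinh\Theta_p(s'). \tag{S.10}$$
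If $c_1=0$, take $\kappa=1$ and $\gamma(\delta)=\cosh(c_0^{1/2}\delta)$.

If $c_1\ne0$, then (S.10) is a form of Euler's addition theorem, and we recall Lagrange's argument. The phase curve of (2) in the half-plane $\Theta>0$ contains no equilibrium. It is either connected or has two components exchanged by time reversal. Hence $\Theta_p(s)=\Theta(t_p\pm s)$ for a single positive solution $\Theta$.

For fixed small $\delta$, put $A(t)=\Theta(t+\delta)+\Theta(t)$ and $B(t)=\Theta(t+\delta)-\Theta(t)$. By (2),
$$B''=2c_1\cosh A\sinh B,\qquad A'B'=2c_1\sinh A\sinh B .$$
These identities show that $B'/\sinh A$ is a constant $m(\delta)$, and that $mA'=2c_1\sinh B$. With $\chi=m^2/(2c_1)$, it follows that $\cosh B-\chi\cosh A$ is also constant in $t$.

Both $\chi$ and this last constant are smooth even functions of $\delta$, with values $0$ and $1$ at $\delta=0$. Expanding $\cosh A$ and $\cosh B$ and dividing by $1-\chi$ gives (S.10), with $\kappa=(1+\chi)/(1-\chi)$.

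Now put $\rho_1(\delta)=e^{-L|\delta|}$, $\rho_2=\kappa\rho_1$ and $\rho_3=\gamma\rho_1$. For $L$ large and then $\delta_0$ small, all three are positive, decreasing and convex on $[0,\delta_0]$. Continue each along its tangent at $\delta_0$ until it reaches zero, and by zero afterwards. An even continuous function that equals one at zero, is convex on $(0,\infty)$ and tends to zero is a correlation function (Pólya, 1949).

Restrict to a subinterval on which $s(w)$ varies by at most $\delta_0$, and evaluate each $\rho_j$ at $s(w)-s(w')$. For any continuous covariance $R_0$, (S.10) shows that
$$\big(R_0,\ \rho_1,\ g\cosh\Theta_p(s)\big)\qquad\text{and}\qquad\big(R_0+g(w)g(w')\rho_3,\ \rho_2,\ g\sinh\Theta_p(s)\big)$$
are equivalent. They are different, and one of them has profile $\boldsymbol\sigma$. ∎

### S.1.3 Stability of the bias removal

**Lemma S.2.** *Assume (A.1)–(A.2) and fix $\bar B<\infty$. There are constants $\eta_0,C>0$ with the following property. Suppose that*
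$$\max_p\|\widehat R_{\epsilon,p}-R_{\epsilon,p}-B\|_\infty\le\eta\le\eta_0$$
*for some function $B$ with $0\le B(w,w)\le\bar B$. Then $\max_p\|\widetilde R_{\epsilon,p}-R_{\epsilon,p}\|_\infty\le C\eta$.*

*Proof.* Put $\tau_a^0=\min_{q\le3}x_q(a)^2>0$. For small $\eta$, the search region in Step 1 contains $\boldsymbol\tau^0$ and lies in a fixed compact cube. Apart from this region, Steps 1–3 do not depend on $B$.

*The anchors.* Let $\widehat F(\boldsymbol\tau)$ be the vector of determinants in Step 1, and let $F(\boldsymbol\tau)$ be its value when $\widehat R_{\epsilon,p}=R_{\epsilon,p}$. The entries of $F$ are $R_e(a,a')D_{\mathbf y}(a,a')$, where
$$\mathbf y(a)^2=\mathbf x(a)^2+(\tau_a-\tau_a^0)\mathbf 1 .$$
By (A.2), every anchor belongs to a separating subset of $\mathcal A$. Lemma S.1(ii) therefore shows that $\boldsymbol\tau^0$ is the only zero of $F$.

A perturbation $\dot{\boldsymbol\tau}$ at $\boldsymbol\tau^0$ corresponds to $\boldsymbol\zeta(a)=\dot\tau_a\,\mathbf x(a)^{-2}/2$, which is flat only if $\dot\tau_a=0$. By Lemma S.1(iii), the derivative of $F$ at $\boldsymbol\tau^0$ is injective. Compactness now gives $\|F(\boldsymbol\tau)\|\ge c\|\boldsymbol\tau-\boldsymbol\tau^0\|$ on the cube, for some $c>0$.

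We have $\|\widehat F-F\|=O(\eta^{1/2})$ on the cube. Near $\boldsymbol\tau^0$ the square roots are Lipschitz, and the bound improves to $O(\eta)$. The minimizer $\widehat{\boldsymbol\tau}$ satisfies $\|\widehat F(\widehat{\boldsymbol\tau})\|\le\|\widehat F(\boldsymbol\tau^0)\|=O(\eta)$. The first bound places $\widehat{\boldsymbol\tau}$ near $\boldsymbol\tau^0$, and the second then gives $\widehat{\boldsymbol\tau}-\boldsymbol\tau^0=O(\eta)$. Hence $\widehat{\mathbf y}(a)=\mathbf x(a)+O(\eta)$.

*The other wavelengths.* Uniformly in $w$, row $a$ of the matrix in Step 2 is within $O(\eta)$ of
$$R_e(w,a)\,\mathbf x(a)\circ\big[\mathbf 1\times\{\mathbf x(w)\circ\mathbf x(a)\}\big]=R_e(w,a)\,x_1(a)x_2(a)x_3(a)\;\big\{\mathbf x(a)^{-1}\times\mathbf x(w)\big\}.$$
By (A.2) and Lemma S.1(i), these vectors span the plane orthogonal to $\mathbf x(w)$. The matrix they form is continuous in $w$, so its second singular value is bounded away from zero. Consequently $\widehat{\mathbf n}^2=\mathbf x^2/\|\mathbf x\|^2+O(\eta)$ uniformly.

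By (A.1) and compactness, the regressors in Steps 2 and 3 stay away from the flat vectors. We obtain in turn, uniformly,
$$\widehat m=\|\mathbf x\|^2+O(\eta),\qquad \widetilde\sigma_p=\sigma_p+O(\eta),\qquad \widetilde R_e=R_e+O(\eta).$$
The claim follows. ∎

### S.1.4 Covariance function estimation

**Proof of Theorem 5.3.** Let $\mathbb H$ be the Sobolev space $H^1(\mathcal W)$, or a Euclidean space if $\mathcal W$ is finite. Up to constants, the norms of $\mathbb H$ and $\mathbb H\otimes\mathbb H$ dominate the supremum norm. By (B.2), $\mathrm E\|e_i\|_{\mathbb H}^4<\infty$. We work within one footprint and write $h=h_n$.

*Terms involving the errors.* Differencing removes the mean, so
$$\Delta r=\sum_k\Delta\xi_k(\mathbf s_i)\,\phi_k+\sigma_p\,\Delta e_i .$$
The variables $\Delta e_i\otimes\Delta e_i-6R_e$ in $\mathbb H\otimes\mathbb H$, and $\Delta\xi_k(\mathbf s_i)\Delta e_i$ in $\mathbb H$, are centered and have bounded second moments. Within either family, each is uncorrelated with all but at most four others. Their averages are therefore $O_p(N^{-1/2})$ in supremum norm. The same argument applies without differencing.

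*Terms involving only the scores.* Let $Z_{ki}$ denote either $\xi_k(\mathbf s_i)$ or $\Delta\xi_k(\mathbf s_i)$, and let $\Gamma$ be the covariance matrix of all the $Z_{ki}$.

Under (B.3), use the inequality $|\mathrm{Cov}(X,Y)|\le4\alpha\|X\|_\infty\|Y\|_\infty$ for variables with mixing coefficient $\alpha$. Summing over the lattice gives
$$\|\Gamma\|=O(h^{-d}),\qquad \mathrm{Var}\Big(\sum_iZ_{ki}Z_{li}\Big)=O(Nh^{-d}). \tag{S.11}$$

Under (B.4), the sampled field $\xi_k$ has spectral density
$$h^{-d}\sum_{\mathbf m\in\mathbb Z^d}\psi_k\Big(\frac{\omega+2\pi\mathbf m}h\Big)\le M\min\big(h^{-d},\|\omega\|^{-d}\big)+O(h^{2\nu}),\qquad\omega\in[-\pi,\pi]^d .$$
Differencing multiplies this density by $16\sin^4(\omega_1/2)\le\|\omega\|^4$, which makes it bounded uniformly in $h$. The norm of $\Gamma$ is at most the sum of the norms of its $K$ diagonal blocks. Each of these is at most $(2\pi)^d$ times the supremum of the corresponding density. Thus $\|\Gamma\|=O(h^{-d})$ for the scores and $\|\Gamma\|=O(1)$ for their differences.

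The Gaussian fourth-moment formula gives
$$\mathrm{Var}\Big(\sum_iZ_{ki}Z_{li}\Big)\le2\|\Gamma\|\,\mathrm{tr}\,\Gamma=O(N\|\Gamma\|).$$
So (S.11) holds again, and for the differences the variance improves to $O(N)$.

*The error covariances.* Combining these bounds with (3), we have
$$\max_p\|\widehat R_{\epsilon,p}-R_{\epsilon,p}-B_n\|_\infty=\begin{cases}O_p(V_n^{-1/2})&\text{under (B.3)},\\ O_p(N^{-1/2})&\text{under (B.4)}.\end{cases}$$
The function $B_n(w,w)$ is nonnegative and bounded uniformly in $n$. Since $N^{-1/2}\le V_n^{-1/2}$, Lemma S.2 proves both statements about $\widetilde R_{\epsilon,p}$.

*The signal covariance.* Let $\mathbf Y(w)$ have entries $r(w;\mathbf s_i)-\mu(w;\mathbf s_i)$. The bounds without differencing give, uniformly,
$$N^{-1}\mathbf Y(w)^{\rm T}\mathbf Y(w')=R_f+\sum_p\frac{N_p}NR_{\epsilon,p}+O_p(V_n^{-1/2}).$$
Passing to residuals subtracts $N^{-1}\sum_j\{\mathbf a_j^{\rm T}\mathbf Y(w)\}\{\mathbf a_j^{\rm T}\mathbf Y(w')\}$. Here the $\mathbf a_j$ are at most $3P$ orthonormal vectors, each supported in one footprint.

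By (S.11) and the independence of the $e_i$, we have $\mathrm E\sup_w\{\mathbf a_j^{\rm T}\mathbf Y(w)\}^2=O(h^{-d})$. The subtracted term is therefore $O_p(V_n^{-1})$ uniformly. Together with the bound for $\widetilde R_{\epsilon,p}$, this proves (a). ∎

### S.1.5 Lower bound

**Proof of Proposition 5.2.** Take $K=1$ and a constant $\phi_1$, scaled to equal one. Let each $e_i$ be a standard normal variable, constant in $w$. In the first model, let $\sigma_p\equiv c_p$ for distinct $c_p>0$, and let $\xi_1$ satisfy (B.4) with constant $M/2$.

Let $\rho$ be an infinitely differentiable isotropic correlation function that vanishes outside the unit ball. Let $\zeta$ be an independent Gaussian field with covariance $t\rho(\mathbf s/h_n)$. Because $h_n\le1$, its spectral density on $\mathbb R^d$ is at most
$$C\,t\,h_n^d(1+h_n\|\omega\|)^{-d-2\nu}\le C\,t\,h_n^{-2\nu}(1+\|\omega\|)^{-d-2\nu}.$$
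Take $t=c\,h_n^{2\nu}$ with $c$ small. The second model has score $\xi_1+\zeta$ and error variances $c_p^2-t$. It satisfies (A.1), (B.2) and (B.4).

At the sampled sites, $\zeta$ consists of independent $N(0,t)$ variables, so the two models give the same law for the data. Their signal covariances differ by $t$, and so do their error covariances. ∎
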